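# When Does the Multivariate Matérn Covariance Attain All Its Bivariate Correlation Bounds at Once?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the Matérn covariances of $p$ random fields in $\mathbb R^d$, each pair has a largest collocated correlation compatible with a Matérn cross-covariance. We ask whether one valid $p$-variate Matérn model can reach all these maxima. With at least four distinct marginals, this happens in exactly three cases: the scale parameter $\alpha$ is common, the ratio $\alpha^2/\nu$ is common, or every smoothness parameter $\nu$ equals $d/2$. The number four cannot be lowered. We then bound the fraction of the bivariate maxima that can be retained in general. If all the smoothness parameters lie on one side of $d/2$, it exceeds a positive constant depending only on $d$. Otherwise its worst value has order $p^{-1/2}$. Its infimum over all spatial dimensions is exactly $\lfloor p^2/4\rfloor^{-1/2}$. The results concern the entire validity region of the model.

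## 1. Introduction

### 1.1 Motivation and Context

In the multivariate Matérn model of Gneiting et al. (2010), each coregionalized variable has its own scale and smoothness. Once these marginal parameters are fixed, positive semidefiniteness limits the collocated correlation coefficients. Part of the limitation is already present for two variables. A further part may arise because all the pairs must fit into one model.

Emery et al. (2021) stress that the available bounds become severe when $p>2$. They also observe, on an example, that a bound valid for every $p$ can be as good as the bivariate one. This suggests two questions. For which marginals do additional components cost nothing? When they have a cost, how large can it be?

### 1.2 Correlation Bounds: State of the Art

Gneiting et al. (2010, Theorem 3) give the exact bivariate bound for specified cross parameters. Bevilacqua et al. (2015) plot it against the cross scale, and Kleiber (2017) relates the cross scale to the frequency of greatest coherence.

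For $p>2$, sufficient conditions are due to Gneiting et al. (2010), Apanasovich et al. (2012), Du et al. (2012) and Emery et al. (2021). Such conditions underlie current estimation methods (Fahmy and Guinness, 2022; Cuevas-Pacheco et al., 2026). Yarger et al. (2023) avoid them by using cross-covariances that need not be Matérn.

Sufficient conditions cannot show that a loss of correlation is unavoidable. We know of no earlier answer to either question, apart from the common-scale case, which is implicit in Gneiting et al. (2010).

### 1.3 Our Contribution

We fix the marginals, leave every cross parameter free, and study the largest fraction $\kappa$ of the bivariate maxima that all pairs can have simultaneously. Table 1 lists the findings.

| Marginals | Retained fraction | Result |
|---|---|---|
| Common $\alpha$, common $\alpha^2/\nu$, or $\nu\equiv d/2$ | $\kappa=1$ | Theorem 2A |
| Any other set of four or more distinct marginals | $\kappa<1$ | Theorem 2B |
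| All $\nu_i\le d/2$, or all $\nu_i\ge d/2$ | $\kappa\ge c_d>0$ | Theorem 3A |
| Arbitrary, $d$ fixed | $c_d/\sqrt p\le\inf\kappa\le1/\sqrt{p-1}$ | Theorem 3B |
| Arbitrary, $d$ arbitrary | $\inf\kappa=\lfloor p^2/4\rfloor^{-1/2}$ | Theorem 3C |

*Table 1. The cost of passing from two to $p$ components.*

Section 2 sets the notation and Section 3 states the theorems. Section 4 compares them with earlier bounds, and Section 5 concludes. Lemmas and proofs are in Appendices A to C.

## 2. Background

### 2.1 The Matérn Spectrum

The Matérn correlation function is
$$k(\boldsymbol h;\alpha,\nu)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\alpha\|\boldsymbol h\|)^\nu\mathcal K_\nu(\alpha\|\boldsymbol h\|),\qquad \boldsymbol h\in\mathbb R^d,\quad\alpha,\nu>0.$$
Throughout, with or without subscripts on $a,\alpha,m,\nu,r$, we write
$$q=d/2,\qquad a=\alpha^2,\qquad m=\nu+q,\qquad r=1/m.$$
Under the spectral measure of $k$, the squared frequency $s=\|\boldsymbol\omega\|^2$ has the following probability density with respect to $ds/s$, which we call the *spectrum*:
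$$f(s;a,\nu)=\frac{\Gamma(m)}{\Gamma(\nu)\Gamma(q)}\frac{a^\nu s^q}{(a+s)^m}=N(\nu)\,E_m(s/\hat s).$$
Here $\hat s=qa/\nu$ is the mode, and
$$N(\nu)=\frac{\Gamma(m)\,\nu^\nu q^q}{\Gamma(\nu)\Gamma(q)\,m^m},\qquad E_m(x)=x^q\Big(1+\frac{q(x-1)}m\Big)^{-m}.$$

### 2.2 The Multivariate Model and Its Coherences

With unit variances, the $p$-variate model is $[\rho_{ij}k(\boldsymbol h;\alpha_{ij},\nu_{ij})]_{i,j=1}^p$, where the parameter matrices are symmetric and $\rho_{ii}=1$. Its *marginals* are the pairs $(\alpha_i,\nu_i)=(\alpha_{ii},\nu_{ii})$. Put
$$f_{ij}=\rho_{ij}f(\cdot\,;a_{ij},\nu_{ij}),\qquad f_i=f_{ii},\qquad\gamma_{ij}=f_{ij}/\sqrt{f_if_j}.$$
By Cramér's (1940) theorem, the model is valid if and only if the coherence matrix $[\gamma_{ij}(s)]$ is positive semidefinite for all $s>0$.

### 2.3 Contact Points

The function
$$G_i(s)=\frac{m_is}{q(a_i+s)}$$
increases from $0$ to $m_i/q>1$, and $d\log f_i/d\log s=q(1-G_i)$. Hence $\sqrt{f_if_j}$ has a unique maximizer $s_{ij}$, given by
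$$G_i(s_{ij})+G_j(s_{ij})=2.\tag{1}$$
We call it the *contact point* of the pair. Finally, let
$$y_{ij}(s)=\frac{(a_i+s)(a_j+s_{ij})}{(a_j+s)(a_i+s_{ij})},\qquad\Phi(y;m,n)=(m+n)\log\frac{my+n}{m+n}-m\log y,$$
$$D_{ij}(s)=\Phi(y_{ij}(s);m_i,m_j).$$
Since $\Phi(y;m,n)=\Phi(1/y;n,m)$, we have $D_{ij}=D_{ji}$. By concavity of the logarithm, $\Phi\ge0$, with equality only at $y=1$.

## 3. Simultaneous Attainment of the Bivariate Bounds

We begin by optimizing the bivariate bound over the cross parameters. Let $\bar\nu_{ij}=(\nu_i+\nu_j)/2$.

**Theorem 1 (the bivariate maximum).** The largest collocated correlation of a valid bivariate Matérn model with marginals $i$ and $j$ is
$$\rho^*_{ij}=\frac{\sqrt{f_i(s_{ij})f_j(s_{ij})}}{N(\bar\nu_{ij})}.$$
It is attained only at $\nu_{ij}=\bar\nu_{ij}$ and $a_{ij}=\bar\nu_{ij}s_{ij}/q$. The coherence is then $\gamma^*_{ij}=e^{-D_{ij}/2}$.

For $p\ge2$ given marginals, define
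$$\kappa=\sup\ \min_{i\ne j}\ \rho_{ij}/\rho^*_{ij},$$
where the supremum runs over all valid $p$-variate Matérn models with these marginals. The proof of Theorem 1 also shows that $\kappa=1$ if and only if the model assembled from the optimal pairs is valid.

**Theorem 2 (marginals for which nothing is lost).** Let $d\ge1$.

(A) One has $\kappa=1$ under each of the following conditions:

- (I) $\alpha_1=\dots=\alpha_p$;
- (II) $\alpha_1^2/\nu_1=\dots=\alpha_p^2/\nu_p$;
- (III) $\nu_1=\dots=\nu_p=d/2$.

(B) Conversely, if there are at least four distinct marginals and $\kappa=1$, then (I), (II) or (III) holds.

(C) With exactly three distinct marginals, the converse can fail only if the scales are distinct and the marginal of middle scale is strictly the smoothest. In every dimension, it fails for some such triples.

Condition (II) means that the length scale $\ell$ is common in the parameterization $\alpha=\sqrt{2\nu}/\ell$.

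**Theorem 3 (size of the loss).** For each $d$ there is a constant $c_d>0$ such that the following hold for all $p\ge2$.

(A) If all $\nu_i\le d/2$, or all $\nu_i\ge d/2$, then $\kappa\ge c_d$.

(B) The infimum of $\kappa$ over all $p$ marginals in $\mathbb R^d$ lies between $c_d/\sqrt p$ and $1/\sqrt{p-1}$. If only two smoothness values $\nu_-<d/2<\nu_+$ are allowed, the infimum is still at most $C(d,\nu_-,\nu_+)/\sqrt p$.

(C) The infimum of $\kappa$ over all dimensions and all $p$ marginals equals $\lfloor p^2/4\rfloor^{-1/2}$. It is unchanged if all $\nu_i>d/2$ is required.

In particular, the constant in (A) must depend on $d$.

## 4. Comparison with the Sufficient Conditions in Emery et al. (2021)

### 4.1 First Example

Under (III), which includes Whittle's model $\nu=1$ in the plane, the optimal parameters are
$$\alpha_{ij}=\sqrt{\alpha_i\alpha_j},\qquad\rho^*_{ij}=\Big(\frac{2\sqrt{\alpha_i\alpha_j}}{\alpha_i+\alpha_j}\Big)^d.$$
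For $d=2$ and a scale ratio of $10$, this gives $0.331$. The best value allowed by Examples 1 and 3 of Emery et al. is $0.198$, and their Theorem 1 allows $0.109$.

The validity of this model also follows from their Theorem 2B with $\psi_{ij}=1/\alpha_i+1/\alpha_j$. Our results show that it is optimal for every pair. They also show that no other common smoothness admits such a model once there are three distinct scales.

### 4.2 Second Example

Emery et al. (2021, Section 4.3) consider $d=2$, $\nu_{ii}=1/2$, and $\nu_{ij}=3/2$, $\rho_{ij}=\rho\ge0$ for $i\ne j$. When $\alpha_{ij}^2=\beta\nu_{ij}$, they raise the bound on $\rho$ from $0.064$ (Apanasovich et al., 2012) to $0.523$. Corollary 1 in Appendix A, which underlies case (II), gives the exact bound for every $p$:
$$\rho\le N(1/2)/N(3/2)\approx0.690.$$

### 4.3 Third Example

Let every smoothness parameter be $1/2$ or $3/2$, with arbitrary scales. In the plane, the worst value of $\kappa$ has order $p^{-1/2}$, so no improved validity condition can give a fraction independent of $p$. In every other dimension, $\kappa$ stays bounded away from zero.

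## 5. Conclusions

The cost of additional components is governed by the position of the smoothness parameters relative to $d/2$. For arbitrary scales, it vanishes at $d/2$, is bounded on either side, and can grow like $\sqrt p$ when both sides are present.

We have not optimized $c_d$ or described all the exceptional triples. The definition of $\kappa$ concerns positive correlations, and hence also the sign patterns obtained by changing the signs of some components. Other sign patterns are not treated.

## Appendix A. Technical Lemmas

**Lemma 1.** The function $N$ is strictly increasing. For each $x>0$, the function $\nu\mapsto E_{\nu+q}(x)$ is completely monotonic on $(0,\infty)$.

*Proof.* With $\psi$ the digamma function,
$$(\log N)'(\nu)=[\psi(m)-\log m]-[\psi(\nu)-\log\nu],$$
which is positive because $\psi'(z)>1/z$. Next, let $u=q(x-1)>-q$ and $b(\nu)=m\log(1+u/m)$. Then $b''=-u^2/(m(m+u)^2)$ and $b'(\infty)=0$. Thus $b'$ is completely monotonic, and so is $e^{-b}$. ∎

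**Corollary 1.** Let $[\nu_{ij}]$ be conditionally negative semidefinite and let $a_{ij}=\beta\nu_{ij}$. The model is valid if and only if $[\rho_{ij}N(\nu_{ij})]$ is positive semidefinite.

*Proof.* This matrix is $[f_{ij}(q\beta)]$, which gives necessity. By Lemma 1 and Bernstein's theorem, $[E_{m_{ij}}(x)]$ is a mixture of the matrices $[e^{-t\nu_{ij}}]$, $t\ge0$. These are positive semidefinite (Schoenberg, 1938). Schur's product theorem gives sufficiency. ∎

**Lemma 2.** Consider a valid pair with $\rho_{ij}>0$, and put $\hat s=qa_{ij}/\nu_{ij}$. Then $\nu_{ij}\ge\bar\nu_{ij}$ and
$$\frac{\rho_{ij}}{\rho^*_{ij}}\le\frac{N(\bar\nu_{ij})}{N(\nu_{ij})}\,\frac{\sqrt{f_if_j}(\hat s)}{\sqrt{f_if_j}(s_{ij})},\tag{2}$$
$$f_{ij}(s)\le\sqrt{f_if_j}(\hat s)\,E_{\bar\nu_{ij}+q}(s/\hat s).\tag{3}$$

*Proof.* Boundedness of $\gamma_{ij}$ at infinity gives $\nu_{ij}\ge\bar\nu_{ij}$. The inequality $\gamma_{ij}(\hat s)\le1$ reads $\rho_{ij}N(\nu_{ij})\le\sqrt{f_if_j}(\hat s)$. This is (2), and with Lemma 1 it gives (3). ∎

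**Lemma 3.** Let $y<y'$ lie strictly on the same side of $1$, and suppose $\Phi(y;m,n)=\Phi(y';m',n)$. Then the argument farther from $1$ carries the smaller of the weights $m,m'$. Moreover,
$$\frac{y/m+y^2/n}{(y-1)^2}<\frac{y'/m'+y'^2/n}{(y'-1)^2},\tag{4}$$
$$\frac{1/m+1/n}{(y-1)^2}>\frac{1/m'+1/n}{(y'-1)^2}.\tag{5}$$
If $y>1$, then also
$$\frac{m'(y'-1)^2}{y'}<\frac{m(y-1)^2}{y}\qquad\text{and}\qquad m'(y'-1)<m(y-1).\tag{6}$$

*Proof.* Put $w=n(y-1)/(my+n)>-1$. Then
$$y\,\partial_y\Phi=mw,\qquad\partial_m\Phi=w-\log(1+w)>0\quad(y\ne1).\tag{7}$$
This gives the first claim, and shows that a smooth level curve $r=1/m(y)$ joins the two points. Along it,
$$\frac yr\frac{dr}{dy}=\frac{w}{w-\log(1+w)}=\frac2w+c,\qquad c=2\,\frac{\int_0^1u^2(1+wu)^{-1}du}{\int_0^1u(1+wu)^{-1}du}.$$
Here we used $w-\log(1+w)=w^2\int_0^1u(1+wu)^{-1}du$. The number $c/2$ is the mean of an increasing density on $[0,1]$, so $1<c<2$.

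Since $2r/w=2(r+y/n)/(y-1)$, differentiation along the curve gives
$$\frac d{dy}\frac{ry+y^2/n}{(y-1)^2}=\frac{(c-1)r}{(y-1)^2}>0,\qquad\frac d{dy}\frac{r+1/n}{(y-1)^2}=\frac{(c-2)r}{y(y-1)^2}<0.$$
This proves (4) and (5). Both parts of (6) follow from (4), because $y/(y-1)$ decreases for $y>1$. ∎

**Lemma 4.** With $\lambda=m/(m+n)$,
$$\Phi(y;m,n)=\frac{(y-1)^2}{1/m+1/n}H_\lambda(y),\qquad H_\lambda(y)=\int_0^\infty\frac{dx}{(1+x)(y+x)(\lambda y+1-\lambda+x)}.$$
For $y<1$, $H_\lambda(y)$ increases with $\lambda$. For $b>1$, the ratio $H_\lambda(y)/H_\lambda(by)$ is nondecreasing in $y>0$.

*Proof.* The integral is the second divided difference of $-\log$ at $1$, $y$ and $\lambda y+1-\lambda$, which gives the identity. Monotonicity in $\lambda$ is immediate. After the substitutions $x=e^v$ and $y=e^z$, the integrand is jointly log-concave in $(v,z)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $z\mapsto H_\lambda(e^z)$ is log-concave, which gives the last claim. ∎

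Let $\pi_{ij}$ be the probability measure proportional to $\sqrt{f_if_j}\,ds/s$.

**Lemma 5.** Fix a partition $\{1,\dots,p\}=A\cup B$ into nonempty sets. Consider a sequence of dimensions, marginals, probability measures $\pi$ and sets $J$ with $\pi(J)\to1$. Suppose that:

1. for $i\in A$ and $j\in B$, $\pi_{ij}-\pi\to0$ in total variation and $\int\gamma^*_{ij}\,d\pi_{ij}\to\theta>0$;
2. for $i\ne j$ in the same part, $\gamma_{ij}\to0$ uniformly on $J$ and over all valid pairs with $\rho_{ij}\ge\rho^*_{ij}/p$.

Then $\limsup\kappa\le1/(\theta\sqrt{|A||B|})$.

*Proof.* The bound exceeds $1/p$, so only models with all $\rho_{ij}\ge\rho_{ij}^*/p$ matter. Testing their coherence matrix on $|A|^{-1/2}\mathbf 1_A-|B|^{-1/2}\mathbf 1_B$ gives
$$\sum_{i\in A,\,j\in B}\gamma_{ij}\le\sqrt{|A||B|}+o(1)\quad\text{on }J.$$
Since $0\le\gamma_{ij}\le1$, we also have
$$\frac{\rho_{ij}}{\rho^*_{ij}}=\frac{\int\gamma_{ij}\,d\pi_{ij}}{\int\gamma^*_{ij}\,d\pi_{ij}}=\frac1\theta\int_J\gamma_{ij}\,d\pi+o(1).$$
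Average over $A\times B$. ∎

## Appendix B. Three Components

For $\{i,j,k\}=\{1,2,3\}$, the determinant of the optimal coherence matrix is
$$(1-\gamma^*_{ij})(1+\gamma^*_{ij}-2\gamma^*_{ik}\gamma^*_{jk})-(\gamma^*_{ik}-\gamma^*_{jk})^2.\tag{8}$$
Since $\gamma^*_{ij}(s_{ij})=1$, validity forces the three equations
$$D_{ik}(s_{ij})=D_{jk}(s_{ij}).\tag{9}$$

**Lemma 6.** Three distinct marginals with $\kappa=1$ satisfy (I), (II), (III) or, after relabeling,
$$a_1<a_2<a_3,\qquad\nu_2>\max(\nu_1,\nu_3),\qquad a_1/\nu_1\ne a_2/\nu_2.\tag{E}$$

*Proof.* We write $\bar t=1-t$.

**Step 1: coincidences.** Suppose $a_1=a_2\ne a_3$. Then $\gamma^*_{12}\equiv1$, so $D_{13}\equiv D_{23}$ by (8). Their zeros $s_{13}$ and $s_{23}$ agree, and (1) gives $m_1=m_2$, contrary to distinctness. Unless (I) holds, we may therefore assume $a_1<a_2<a_3$.

If two contact points coincide, (9) shows that all three do. By (1), every $G_i$ equals $1$ there. The modes $qa_i/\nu_i$ then agree, which is (II). From now on the contact points are distinct.

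**Step 2: if $s_{13}$ lies between $s_{12}$ and $s_{23}$, then (III) holds.** Write $s_{13}=(1-\vartheta)s_{12}+\vartheta s_{23}$ and
$$t_i=\vartheta\,\frac{a_i+s_{23}}{a_i+s_{13}},\qquad\text{so that}\qquad\bar t_i=(1-\vartheta)\frac{a_i+s_{12}}{a_i+s_{13}}.$$
The $t_i\in(0,1)$ are strictly monotone in $i$. Equations (9) become
$$\begin{aligned}\Phi(\bar t_2/\bar t_1;m_1,m_2)&=\Phi(t_2/t_3;m_3,m_2),\\ \Phi(\bar t_1/\bar t_3;m_1,m_3)&=\Phi\big(\bar t_2t_3/(t_2\bar t_3);m_2,m_3\big),\\ \Phi\big(t_2\bar t_1/(\bar t_2t_1);m_2,m_1\big)&=\Phi(t_3/t_1;m_3,m_1).\end{aligned}\tag{10}$$
In each line, the two arguments lie on the same side of $1$ and differ by the factor $\chi=\bar t_2t_3/(\bar t_1t_2)$. We claim that $\chi=1$.

Exchanging $1\leftrightarrow3$ and $t\leftrightarrow\bar t$ preserves (10) and inverts $\chi$, so it suffices to exclude $\chi>1$. Put
$$\xi=\frac{\bar t_2}{t_1-t_2},\quad\eta=\frac{t_2}{t_2-t_3},\quad\zeta=t_2\xi+\bar t_2\eta,\quad X=\xi-1,\quad Y=\eta-1.$$
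If $\chi>1$, then either $1<\xi<\zeta<\eta$ or $\xi<\zeta<\eta<0$. Define
$$\begin{aligned}\ell_1&=-X\xi\,r_1+(\eta^2-\xi^2)r_2+Y\eta\,r_3,\\ \ell_2&=X\xi\eta\,r_1-Y\zeta^2r_2-(\zeta-\xi)(Y\zeta+X\eta)r_3,\\ \ell_3&=-(\eta-\zeta)(Y\xi+X\zeta)r_1+X\zeta^2r_2-Y\xi\eta\,r_3,\\ \ell_4&=-\xi(\eta-\zeta)r_1+\zeta^2r_2+\eta(\zeta-\xi)r_3.\end{aligned}$$
Apply (4) to the three lines of (10). The left side of (4) minus its right side equals, respectively,
$$\ell_1,\qquad\bar t_2\bar t_3\,\eta\ell_2/\zeta^2,\qquad t_1t_2\,\xi\ell_3/\zeta^2.$$
Thus $\ell_1$, $\eta\ell_2$ and $\xi\ell_3$ are negative. The identity
$$\zeta^2\ell_1+\eta\ell_2+\xi\ell_3=(\eta-\xi)\ell_4$$
then gives $\ell_4<0$. Let $\Lambda=X\eta-Y(\eta-\zeta)=Y\zeta-\eta(\eta-\xi)$.

If $\eta<0$, then $\Lambda>0$ and $\ell_2>0$. In the identity
$$Y\ell_4+\ell_2=\Lambda\,[\xi r_1-(\zeta-\xi)r_3],$$
the left side is positive and the right side negative, a contradiction.

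If $\xi>1$, the identity
$$X\eta\,\ell_4+(\eta-\zeta)\ell_2=\Lambda\zeta\,[\zeta r_2+(\zeta-\xi)r_3]$$
gives $\Lambda<0$. Now
$$\eta\ell_1+\ell_2=[\eta(\eta^2-\xi^2)-Y\zeta^2]\,r_2+[Y\eta^2-(\zeta-\xi)(Y\zeta+X\eta)]\,r_3.$$
The first bracket is positive because $\Lambda<0$ and $\zeta<\eta+\xi$. The second is positive because $(\zeta-\xi)(Y\zeta+X\eta)<(Y^2-X^2)\eta<Y\eta^2$. But the left side is negative. This proves $\chi=1$.

By (7) and (10), the three smoothness parameters now have a common value $\nu$. For $i<j$, write $G_i(s_{ij})=1+u_{ij}$ and $G_j(s_{ij})=1-u_{ij}$, with $u_{ij}>0$. Then
$$\frac{a_j+s_{ij}}{a_i+s_{ij}}=\frac{1+u_{ij}}{1-u_{ij}},\qquad\frac{a_j}{a_i}=\frac{1+u_{ij}}{1-u_{ij}}\cdot\frac{\nu+qu_{ij}}{\nu-qu_{ij}}.$$
The equation $\chi=1$ says that $(1+u_{ij})/(1-u_{ij})$ for the pair $13$ is the product of its values for $12$ and $23$. The same is true of $a_j/a_i$, and hence of $(\nu+qu_{ij})/(\nu-qu_{ij})$. Therefore
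$$u_{13}=\frac{u_{12}+u_{23}}{1+u_{12}u_{23}}=\frac{u_{12}+u_{23}}{1+(q/\nu)^2u_{12}u_{23}},$$
and $\nu=q$.

**Step 3: three of the other four orders are impossible.** For $i<j$ the function $y_{ij}$ is increasing. We also have
$$y_{13}(s)=\frac{y_{12}(s)y_{23}(s)}{y_{12}(s_{13})y_{23}(s_{13})},\qquad m_i(y_{ij}(s)-1)=q\,\frac{a_j-a_i}{a_j+s}\Big(\frac s{s_{ij}}-1\Big)G_i(s_{ij}).\tag{11}$$

*Order $s_{13}<s_{12}<s_{23}$.* At $s_{23}$ we have $y_{31}<y_{21}<1$, so $m_3<m_2$ by (9) and Lemma 3. Then $G_3<G_2$ everywhere, and (1) gives $s_{13}>s_{12}$, a contradiction.

*Order $s_{13}<s_{23}<s_{12}$.* At $s_{12}$ we have $y_{13}>y_{23}>1$. By (11) and $G_j(s_{j3})=2-G_3(s_{j3})$, the quantity $m_j(y_{j3}-1)$ is larger for $j=1$ than for $j=2$. This contradicts (6).

*Order $s_{23}<s_{12}<s_{13}$.* At $s_{12}$ we have $G_2+G_3>2=G_1+G_2$. Since $G_3/G_1$ increases, $G_3>G_1$ also holds at $s_{13}$. Thus $G_1(s_{12})<G_1(s_{13})<1$. At $s=s_{23}$ we have $y_{31}>y_{21}>1$, and (11) gives
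$$\frac{m_j(y_{j1}-1)^2}{y_{j1}}=\frac{q^2(a_j-a_1)^2}{m_1(a_1+s)(a_j+s)}\Big(1-\frac s{s_{1j}}\Big)^2G_1(s_{1j})\big(2-G_1(s_{1j})\big).$$
This is larger for $j=3$ than for $j=2$, again contradicting (6).

**Step 4: in the remaining order, $\nu_2>\max(\nu_1,\nu_3)$.** Let $P=s_{12}<Q=s_{23}<R=s_{13}$, and redefine
$$t_i=\frac{(Q-P)(a_i+R)}{(R-P)(a_i+Q)},\qquad1>t_1>t_2>t_3>0.$$
At $P$, we have $y_{13}=\bar t_1t_3/(t_1\bar t_3)<y_{23}=\bar t_2/\bar t_3<1$. Lemma 3 gives $m_1<m_2$ and, by (5),
$$\frac{r_1+r_3}{r_2+r_3}>\Big(\frac{t_1-t_3}{t_1(t_2-t_3)}\Big)^2.\tag{12}$$
Put $y=\bar t_2/\bar t_1$, $z=t_3/t_1$ and $b=t_1/t_2$, so that $z<bz<1<y$. The equations at $Q$ and $R$ are
$$\Phi(y;m_1,m_2)=\Phi(z;m_1,m_3),\qquad\Phi(by;m_1,m_2)=\Phi(bz;m_3,m_2).\tag{13}$$
Let $\lambda_{ij}=m_i/(m_i+m_j)$. Divide the first equation by the second and use Lemma 4, (12) and $(y-1)/(by-1)=t_2$. This gives
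$$\frac{H_{\lambda_{12}}(y)}{H_{\lambda_{12}}(by)}<\frac{H_{\lambda_{13}}(z)}{H_{\lambda_{32}}(bz)}.$$
If $m_3\ge m_2$, then $\lambda_{13}\le\lambda_{12}\le\lambda_{32}$, and the right side is at most $H_{\lambda_{12}}(z)/H_{\lambda_{12}}(bz)$. This contradicts the last claim of Lemma 4. Hence $M:=m_2/m_3>1$.

**Step 5: in that order, $a_1/\nu_1\ne a_2/\nu_2$.** Suppose otherwise, so that $G_1(P)=G_2(P)=1$. Put
$$T=\frac{Q-P}P,\qquad u_i=\frac{Ta_i}{a_i+Q},\qquad\delta=\frac{R-Q}{RT}.$$
Then $0<u_1<u_2<u_3<T$, and
$$\frac{G_i(Q)}{G_i(P)}=1+u_i,\qquad\frac{G_i(Q)}{G_i(R)}=1-\delta u_i,\qquad t_i=\frac{1-\delta u_i}{1+\delta}.$$
By (1), $G_3(Q)=1-u_2$, so $u_2<1$. Write $G_1(R)=1+u_0$ and $G_3(R)=1-u_0$, where $u_1<u_0<u_2$. Then
$$u_0-u_1=\delta u_1(1+u_0),\qquad u_2-u_0=\delta u_3(1-u_0).\tag{14}$$
For $j=1,2$ we have $m_j/q=(1+u_j)T/(T-u_j)$. Using $T>u_3$ and $m_3>q$, we obtain
$$\frac{m_2}{m_1}-1<(u_2-u_1)\frac{u_3+1}{u_3-u_2},\qquad M-1<u_2\frac{u_3+1}{u_3-u_2}.\tag{15}$$

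The left side of (12) equals $1+(m_2/m_1-1)/(1+M)$. Its right side exceeds $1+2(u_2-u_1)/(u_3-u_2)+2\delta$. With (15) and $M>1$, this yields
$$u_3>3+\frac{4\delta(u_3-u_2)}{u_2-u_1}.$$
In particular $u_3>3$, and (14) then gives $u_2-u_1<\delta u_3<u_2$. Hence $u_3>7-4/u_3$, which forces $u_3>6$.

Next, (13) and $m_1<m_2$ give $\Phi(bz;m_3,m_2)<\Phi(1/(by);m_2,m_2)$. So there is $v\in(1/(by),1)$ with $\Phi(bz;m_3,m_2)=\Phi(v;m_2,m_2)$. Since $m_3<m_2$, we have $bz<v$. By (5) and (15),
$$\frac{1-bz}{1-1/(by)}<\sqrt{\frac{1+M}2}\le1+\frac{M-1}4<1+\frac7{20}u_2.$$
On the other hand, the left side equals
$$\frac{t_1\bar t_2(t_2-t_3)}{t_2(t_1-t_2)}>\frac{u_3-u_2}{u_2-u_1}\cdot\frac{\delta(1+u_2)}{1+\delta}>\frac{(u_3-u_2)(1+u_2)}{u_3+u_2}>1+\frac37u_2.$$
This contradiction proves (E). ∎

**Lemma 7.** In every dimension, some triple with $\kappa=1$ satisfies none of (I), (II), (III).

*Proof.* Take
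$$(m_1,m_2,m_3)=q\,(2-\varepsilon b,\ 2-\varepsilon,\ \mu),\qquad(a_1,a_2,a_3)=(1,\ 4,\ e^{L/\varepsilon}),$$
with $(b,\mu,L)$ in a small ball centered at $(2,2,4\log2)$. For small $\varepsilon>0$, none of (I), (II), (III) holds.

*Solving (9).* As $\varepsilon\to0$, equation (1) gives $s_{12}\to2$, $s_{23}\sim\varepsilon a_3/\mu$ and $s_{13}/s_{23}\to b$. Consequently, uniformly on the ball,
$$\begin{aligned}q^{-1}(D_{13}-D_{12})(s_{23})&\to\Phi(1/b;2,\mu)-\Phi(2;2,2),\\ q^{-1}(D_{23}-D_{12})(s_{13})&\to\Phi(b;2,\mu)-\Phi(2;2,2),\\ q^{-1}(D_{13}-D_{23})(s_{12})&\to2\log(2b)-(b-1)L.\end{aligned}$$
The last limit uses $\Phi(y;m,n)=(m+n)\log\frac n{m+n}-m\log y+o(1)$ as $y\to0$.

The limit map vanishes at the center, and its Jacobian there is nonsingular. Indeed, by (7), the first two components have $b$-derivative $1/3$ and the distinct $\mu$-derivatives $w-\log(1+w)$ with $w=\pm1/3$. Only the third depends on $L$. By stability of the Brouwer degree, (9) has solutions for all small $\varepsilon$, tending to the center.

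*Validity.* For these solutions, the determinant (8) and its derivative vanish at each contact point. We check that it is nonnegative in three regions.

- On $[1,3]$ it converges in $C^2$ to the limit of $1-\gamma_{12}^{*2}$. That limit is positive except for a nondegenerate double zero at $s=2$. So (8) is nonnegative there for small $\varepsilon$.
- Put $x=\log(s/s_{23})$ and $C(x)=\cosh^{-d}(x/2)$. On any fixed interval $|x|\le x_0$, the triple $(\gamma^*_{12},\gamma^*_{23},\gamma^*_{13})$ converges in $C^2$ to $(C(\log2),C(x),C(x-\log2))$. The function $C$ is the covariance of a smooth stationary process $Z$ with spectral density proportional to $|\Gamma(q+\mathrm i\omega)|^2>0$. The limit of (8) is the Gram determinant of $Z(0),Z(\log2),Z(x)$. Values and derivatives of $Z$ at distinct points are linearly independent, so this limit is positive except for nondegenerate double zeros at $0$ and $\log2$. Again (8) is nonnegative for small $\varepsilon$.
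- Each coherence decreases away from its contact point. Outside $[1,3]$, therefore, $\gamma^*_{12}\le1-c$ for a fixed $c\in(0,1/2)$. If $x_0$ is large and $\varepsilon$ small, then $\gamma^*_{13},\gamma^*_{23}\le c$ for $|x|>x_0$. On the remaining region the matrix is thus diagonally dominant.

The smaller principal minors are always nonnegative, so the model is valid. ∎

## Appendix C. Proofs

**Proof of Theorem 1.** By Lemmas 1 and 2, both factors on the right of (2) are at most $1$. They both equal $1$ only if $\nu_{ij}=\bar\nu_{ij}$ and $\hat s=s_{ij}$.

Take these parameters and $\rho_{ij}=\rho^*_{ij}$, and put $x_l=(a_l+s)/(a_l+s_{ij})$ for $l=i,j$. By (1),
$$\frac{m_ix_i+m_jx_j}{m_i+m_j}=1+\frac q{\bar\nu_{ij}+q}\Big(\frac s{s_{ij}}-1\Big).$$
Hence
$$\gamma_{ij}^2=x_i^{m_i}x_j^{m_j}\Big(\frac{m_ix_i+m_jx_j}{m_i+m_j}\Big)^{-m_i-m_j}=e^{-D_{ij}}\le1,$$
and the pair is valid.

Finally, if $\rho_{ij}/\rho^*_{ij}\to1$ along a sequence of valid models, (2) forces the cross parameters to converge to the optimal ones. Validity is preserved in the limit, so $\kappa=1$ exactly when the optimal model is valid. ∎

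**Proof of Theorem 2.** (A) Under (I), all $\gamma^*_{ij}\equiv1$.

Under (II), with $a_i=\beta\nu_i$, we have $s_{ij}=q\beta$ and $a_{ij}=\beta\bar\nu_{ij}$. The matrix $[\bar\nu_{ij}]$ is conditionally negative semidefinite, and $\rho^*_{ij}N(\bar\nu_{ij})=\sqrt{N(\nu_i)N(\nu_j)}$. Corollary 1 applies.

Under (III), $s_{ij}=\alpha_i\alpha_j$. With $z_i=(a_i+s)/\alpha_i$,
$$\gamma^*_{ij}=\Big(\frac{2\sqrt{z_iz_j}}{z_i+z_j}\Big)^d=\frac{2^d(z_iz_j)^{d/2}}{\Gamma(d)}\int_0^\infty t^{d-1}e^{-tz_i}e^{-tz_j}\,dt,$$
which is a Gram matrix.

(B) Discard repeated marginals. Lemma 6 applies to every triple, and two distinct marginals satisfy at most one of (I), (II), (III). If two scales agree, every triple containing that pair satisfies (I), so all scales agree.

Otherwise, sort the scales increasingly. Lemma 6 for the triple $(2,3,4)$ gives $\nu_2\le\nu_3$ in all cases. So $(1,2,3)$ is not of type (E), and it satisfies (II) or (III). Thus $a_1/\nu_1=a_2/\nu_2$ or $\nu_1=\nu_2$, and no triple $(1,2,k)$ is of type (E). Each such triple therefore satisfies the one condition that the pair $(1,2)$ satisfies.

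(C) This is the content of Lemmas 6 and 7. ∎

**Proof of Theorem 3.**

**Step 1: an estimate for $\rho^*_{ij}$.** In Steps 1 to 3, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. Put
$$\tau_i=\frac{m_i}{a_i},\qquad n_i=\frac{\Gamma(m_i)}{\Gamma(\nu_i)m_i^q},\qquad\phi(x)=\frac{x^qe^{-x}}{\Gamma(q)}.$$
The function $s\mapsto\phi(s\tau)$ is the spectrum of a Gaussian correlation function, and
$$f_i(s)=\frac{n_i}{\Gamma(q)}(s\tau_i)^q\Big(1+\frac{s\tau_i}{m_i}\Big)^{-m_i}\ge n_i\,\phi(s\tau_i).\tag{16}$$
The limits as $\nu\to0$ and $\nu\to\infty$ show that $n_i\asymp N(\nu_i)\asymp\min(\nu_i,1)$.

Let $e_i=\min(\nu_i,q)$. Since $(1+x/m)^{-m}$ decreases in $m$, (16) gives $f_i\lesssim n_i(s\tau_i)^{-e_i}$ and $f_j\lesssim n_j\min\{1,(s\tau_j)^q\}\le n_j(s\tau_j)^{e_i}$. Hence
$$\rho^*_{ij}\lesssim\frac{\sqrt{n_in_j}}{\min(\bar\nu_{ij},1)}\Big(\frac{\tau_j}{\tau_i}\Big)^{e_i/2}.\tag{17}$$

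**Step 2: three constructions.** Partition the indices into $\mathcal R$ and $\mathcal S$, with $\nu_i\le q$ on $\mathcal R$ and $\nu_i\ge q$ on $\mathcal S$. We build vectors depending on $s$, with squared norms at most $f_i(s)$, whose inner products serve as cross-spectra. The *mass* of a cross-spectrum is its integral against $ds/s$, that is, the collocated correlation.

The first construction is the Gaussian convolution used by Paciorek and Schervish (2006). The second is the scale mixture behind Apanasovich et al. (2012) and Emery et al. (2021). In the estimates below, $\tau_i\ge\tau_j$.

(a) For every index let $w_i=\sqrt{n_i\phi(s\tau_i)}$, so that $w_i^2\le f_i$. The product $w_iw_j$ is a multiple of a Gaussian spectrum, with mass
$$\sqrt{n_in_j}\Big(\frac{2\sqrt{\tau_i\tau_j}}{\tau_i+\tau_j}\Big)^q\ge\sqrt{n_in_j}\,(\tau_j/\tau_i)^{q/2}.$$
By (17), this is $\gtrsim\rho^*_{ij}$ when $i\in\mathcal S$.

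(b) For $i\in\mathcal R$, define $g_i>0$ and $v_i\in L^2(dt/t)$ by
$$g_i(t)^2=(a_it)^{\nu_i}e^{-a_it}/\Gamma(\nu_i),\qquad v_i(t)=g_i(t)\sqrt{\phi(st)}.$$
Then $\|v_i\|^2=f_i(s)$, and $g_i(t)\gtrsim\sqrt{n_i}\,(t/\tau_i)^{\nu_i/2}$ for $t\le\tau_i$. For $i,j\in\mathcal R$, the product $\langle v_i,v_j\rangle$ is a multiple of a Matérn spectrum, with mass
$$\int_0^\infty g_ig_j\frac{dt}t\ge\int_0^{\tau_j}g_ig_j\frac{dt}t\gtrsim\frac{\sqrt{n_in_j}}{\bar\nu_{ij}}(\tau_j/\tau_i)^{\nu_i/2}\gtrsim\rho^*_{ij}.$$

(c) For $j\in\mathcal S$, let
$$v_j(t)=\sqrt{n_j}\,\phi(s\tau_j)\,(t/\tau_j)^{q/2}\,\phi(st)^{-1/2}\,\mathbf 1\{\tau_j/e\le t\le\tau_j\}.$$
Then $\|v_j\|^2=n_j\phi(s\tau_j)\int_{\tau_j/e}^{\tau_j}e^{-s(\tau_j-t)}\,dt/t\le f_j(s)$. For $i\in\mathcal R$, the product $\langle v_i,v_j\rangle$ is a multiple of $\phi(s\tau_j)$, with mass
$$\sqrt{n_j}\int_{\tau_j/e}^{\tau_j}g_i(t)(t/\tau_j)^{q/2}\frac{dt}t\gtrsim\sqrt{n_in_j}\,(\tau_j/\tau_i)^{\nu_i/2}\gtrsim\rho^*_{ij}.$$

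**Step 3: the lower bounds in (A) and (B).** Let $F_0(s)$ be block diagonal, with blocks $[w_iw_j]_{i,j\in\mathcal S}$ and $[\langle v_i,v_j\rangle]_{i,j\in\mathcal R}$. Under the hypothesis of (A), one block can be taken empty. Raising the diagonal of $F_0$ to $f_i$ then gives a valid spectral matrix with all masses $\gtrsim\rho^*_{ij}$.

In general, define one more Gram matrix $F_j(s)$ for each index $j$:

- if $j\in\mathcal R$, assign $w_j$ to $j$, and $w_i/\sqrt p$ to each $i\in\mathcal S$ with $\tau_i\ge\tau_j$;
- if $j\in\mathcal S$, assign $v_j$ to $j$, and $v_i/\sqrt p$ to each $i\in\mathcal R$ with $\tau_i>\tau_j$.

All other indices receive zero. The matrix $(F_0+F_1+\dots+F_p)/3$ is positive semidefinite. Its $i$th diagonal entry is at most $f_i$, and we raise it to $f_i$. Within $\mathcal R$ or $\mathcal S$, each off-diagonal entry is a constant multiple, at least $1/3$, of that of $F_0$. Each mixed entry comes from exactly one $F_j$. Thus every off-diagonal entry is a multiple of a single Matérn or Gaussian spectrum, with mass $\gtrsim\rho^*_{ij}/\sqrt p$.

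In both cases it remains to remove the Gaussian entries. Halve all off-diagonal entries, so that the coherence matrix has eigenvalues at least $1/2$. Then replace each Gaussian spectrum $\phi(s\tau)$ by
$$(s\tau)^q(1+s\tau/n)^{-n}/\Gamma(q),$$
which is a multiple of a Matérn spectrum and has larger mass. For large $n$, the new coherences are continuous on $[0,\infty]$ and decrease with $n$ to the old ones. By Dini's theorem the convergence is uniform, so the Matérn model is valid for large $n$.

**Step 4: the upper bounds in (B).** Let $m_\pm=\nu_\pm+q$. Take $a_p=\nu_p=\nu_+$, and $\nu_j=\nu_-$, $a_j=L^j$ for $j<p$. We apply Lemma 5 as $L\to\infty$, with $B=\{p\}$ and $J=(0,L]$.

By dominated convergence, each $\pi_{jp}$ tends to the probability measure $\pi$ proportional to $s^q(1+s/\nu_+)^{-m_+/2}\,ds/s$. This has finite mass because $\nu_+>q$. Also $s_{jp}\to s_0=2q\nu_+/(\nu_+-q)$. The first hypothesis therefore holds with
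$$\theta=\int\exp\Big\{-\tfrac12\Phi\Big(\frac{\nu_++s_0}{\nu_++s};m_-,m_+\Big)\Big\}\,d\pi(s)>0.$$

For the second hypothesis, let $j<k<p$, and let $C$ denote constants independent of $L$ and of the cross parameters. We have
$$f_jf_k(s)\le C(a_j/a_k)^{\nu_-}(s/a_k)^{q-\nu_-},\qquad f_jf_k(a_k)\ge(a_j/a_k)^{\nu_-}/C.$$
If $\rho_{jk}\ge\rho^*_{jk}/p$, then (2) and $\nu_-<q$ force $\hat s\ge a_k/C$. By (3) and $E_{m_-}(x)\le Cx^q$,
$$\gamma_{jk}(s)^2\le C\prod_{l=j,k}\Big(\frac{a_l+s}{a_l+\hat s}\Big)^{m_-}\le CL^{-m_-},\qquad s\in J.$$

Lemma 5 gives $\inf\kappa\le1/(\theta\sqrt{p-1})$, where $\theta$ depends only on $d,\nu_-,\nu_+$. As $\nu_+\to\infty$, the measure $\pi$ tends to a gamma distribution and $s_0\to2q$. Since
$$\Phi(y;m,n)\le m(y-1-\log y),\tag{18}$$
we get $\theta\to1$. This proves (B).

**Step 5: the lower bound in (C).** This is the eigenvalue argument of Constantine (1985). Let $x$ be a unit vector with $p_+$ positive and $p_-$ negative entries, and with positive and negative parts $x^+$ and $x^-$. Since $0\le\gamma^*_{ij}\le1$,
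$$\sum_{i\ne j}x_ix_j\gamma^*_{ij}\ge-2\|x^+\|_1\|x^-\|_1\ge-\sqrt{p_+p_-}\ge-\lfloor p^2/4\rfloor^{1/2}.$$
The optimal cross scales and smoothnesses therefore give a valid model with $\rho_{ij}=\lfloor p^2/4\rfloor^{-1/2}\rho^*_{ij}$.

**Step 6: the upper bound in (C).** Let $|A|=\lfloor p/2\rfloor$, $|B|=\lceil p/2\rceil$ and $q\to\infty$. Take $J=[3/4,2]$ and
$$a_i=4+i\,q^{-1/8},\qquad m_i=\begin{cases}\tfrac32\,q(1+a_i),&i\in A,\\[2pt] \tfrac12\,q(1+a_i),&i\in B.\end{cases}$$
All $\nu_i$ exceed $q$. As a function of $\log s$, the function $\log\sqrt{f_if_j}$ is concave, with second derivative
$$-\frac q2\sum_{l=i,j}G_l(s)\frac{a_l}{a_l+s}.\tag{19}$$

For $i\in A$ and $j\in B$, we have $s_{ij}=1$, and (19) is asymptotic to $-4q/5$ when $\log s=O(q^{-1/2})$. Under each such $\pi_{ij}$, the variable $\sqrt q\log s$ therefore tends in total variation to the same centered normal law. Concavity supplies the domination. On the same scale, (18) gives $D_{ij}=O(q^{-1/4})$. So the first hypothesis of Lemma 5 holds with $\theta=1$, taking for $\pi$ any one of these $\pi_{ij}$.

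For $i\ne j$ in the same part, $s_{ij}$ tends to $8/13$ or $8/3$, both outside $J$. By (11), $|y_{ij}-1|\ge cq^{-1/8}$ on $J$, so $D_{ij}\ge c'q^{3/4}$ there, for some constants $c,c'>0$. If $\rho_{ij}\ge\rho^*_{ij}/p$, then (2) and (19) give $\log(\hat s/s_{ij})=O(q^{-1/2})$. The function $\log E_{\bar\nu_{ij}+q}(x)$ is $O(q)$-Lipschitz in $\log x$. Hence (3) yields
$$\gamma_{ij}\le\gamma^*_{ij}\,e^{O(\sqrt q)}\le\exp\{-c'q^{3/4}/2+O(\sqrt q)\}\to0$$
uniformly on $J$. Lemma 5 gives $\limsup\kappa\le\lfloor p^2/4\rfloor^{-1/2}$. ∎
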